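# A 0.404 Asymptotic Competitive Ratio for Online Matching with Multi-unit Demands and Known I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

We study online edge-weighted bipartite matching with general capacities and multi-unit demands, where $T$ requests are drawn independently from a known distribution. The re-solving guarantee of Wang, Yan and Bei (2022) can decay like $1/D$ in the maximum demand $D$, and contention resolution for knapsacks gives $1/3$. We present a randomized algorithm whose competitive ratio against the expected offline optimum is at least $0.404-0.7/\sqrt T$, for all demands, capacities and weights. The earlier guarantees are measured against a deterministic linear program. As $T\to\infty$, no algorithm can guarantee more than $(e-1)/(2e-1)\approx0.3873$ of that program's value, and our ratio exceeds this limit for $T\ge2000$. The algorithm rounds a convex relaxation that bounds the correlation between offline decisions and arrival counts. No online algorithm has an asymptotic ratio above $1/2$.

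Key words: online bipartite matching, generalized assignment, convex relaxation, competitive ratio

## 1. Introduction

A platform owns several resources, each with a fixed capacity. Requests are drawn one at a time from a known distribution. Each must immediately be rejected or assigned to a compatible resource, where it occupies some capacity and earns a reward. The platform compares its expected reward with that of the best assignment in hindsight.

Wang, Yan and Bei (2022) motivate this model by order fulfillment, where an order may contain several items, and by ride hitch, where a booking may need several seats. Their main theorem states that re-solving a linear program (LP) $K$ times gives, for long horizons, the ratio

$$\frac1{2D}\cdot\frac{1-\vartheta^{K+1}}{1-\vartheta},\qquad \vartheta=\Big(1-\frac1D\Big)e^{-R/D},$$

where $R$ is the largest capacity-to-demand ratio. This is at most $3/8$ when $D\ge2$, and below $0.8/D$ when $R\ge D$. Results on knapsack constraints remove the dependence on $D$. Jiang, Ma and Zhang (2025) obtain $0.319$, and a scheme of Ma, MacRury and Stein (2025) yields $1/3$.

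These analyses use the same LP as their benchmark, and that LP is itself an obstacle. It can fill a resource with one large request and add a stream of tiny requests at almost no cost in capacity. An online algorithm must choose between the two. So must the offline optimum, but the LP does not record this.

### Our Contribution

Suppose the offline optimum usually places a large request on resource $u$, and consider a frequent type of small request. If the optimum sends most requests of that type to $u$, they must usually fit beside the large request. Otherwise, much of the type's supply is directed elsewhere, and $u$ can use the part that other resources turn down. Infrequent types can escape both alternatives, but their total shortfall is small enough to be covered directly.

Our **main contributions** are the following.

1. We express this observation as a convex constraint, which gives a polynomial-size relaxation of the offline optimum.
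2. We round the relaxation online with ratio at least $0.404-0.7/\sqrt T$ (Theorem 1). This exceeds $1/3$ for $T\ge100$ and $0.388$ for $T\ge2000$. Demands may depend on the resource, so the result covers the generalized assignment problem with known i.i.d. arrivals.
3. A simple example locates the result (Theorem 2). As $T\to\infty$, no analysis against the deterministic LP can exceed $0.3874$, and no algorithm can exceed $1/2$ against the offline optimum.

We do not determine the optimal ratio. Our improvement concerns unrestricted demands and long horizons. Better ratios are known for unit demands, and for demands that are small relative to capacities.

Section 2 discusses earlier work, and Section 3 gives the model and the relaxation. Section 4 develops the algorithm, and Section 5 concludes. Numerical estimates are in Appendix A and the remaining proofs are in Appendix B.

## 2. Literature Review

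Online matching with known i.i.d. arrivals was introduced by Feldman et al. (2009). For edge weights and unit demands, Brubach et al. (2020) obtain $0.705$ under integral arrival rates. Afshinmehr and Ashuri (2026) obtain the nearly optimal asymptotic ratio $0.7002$ for arbitrary rates.

We borrow three ideas from this literature. Giving a request a second choice goes back to Feldman et al. (2009) and Manshadi et al. (2012). Jaillet and Lu (2014) and Huang and Shu (2021) strengthen the LP with constraints that reflect the randomness of arrivals, and our covariance constraint is in that spirit. Passing through Poisson arrivals also follows Huang and Shu.

When demands are at most a $1/k$ fraction of capacity, Alaei et al. (2013) obtain $1-1/\sqrt k$. For unrestricted demands in random order, with no known distribution, Klimm and Knaack (2025) obtain about $1/6.52$.

### 2.1. Contention Resolution for Knapsacks

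The closest works route each request according to the LP and treat every resource as a separate knapsack. Feldman, Svensson and Zenklusen (2021) give an online scheme that separates large requests from small ones. Jiang, Ma and Zhang (2025) obtain $1/(3+e^{-2})\approx0.319$ for independent, non-identical arrivals, which is tight against the LP in that setting.

Ma, MacRury and Stein (2025) obtain $1/3$ when an order and its reverse are equally likely. The two orders have the same law under i.i.d. arrivals, so their scheme applies here. It is the best previously published guarantee that we know for the general model. From these two papers we take the principle of keeping the knapsack empty with sufficient probability while packing requests on sample paths where it is already in use.

Goemans and Pan (2026) strengthen the knapsack LP in a different way, for offline rounding. We also use two standard devices: thinning acceptance probabilities to a target, as in Alaei (2014), and padding a process with fictitious events so that its law stays fixed.

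## 3. Model

Let $G=(U,V,E)$ be a bipartite graph between resources $U$ and request types $V$. The notation is as follows.

- $T$: the number of rounds, each with one independent request.
- $p_v>0$: the probability of type $v$. We write $\lambda_v=Tp_v$.
- $c_u$: the capacity of resource $u$.
- $w_{uv}\ge0$: the reward of edge $(u,v)$.
- $d_{uv}\in(0,c_u]$: the demand of edge $(u,v)$. Edges with larger demand are deleted. Wang, Yan and Bei consider $d_{uv}=d_v$.

**Competitive ratio.** Let OFF be the largest reward of a feasible assignment of the realized requests. The competitive ratio of an algorithm is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OFF}]$. The deterministic LP is

$$\mathrm{LP}=\max\Big\{\sum_{(u,v)\in E}w_{uv}x_{uv}:\ \sum_vd_{uv}x_{uv}\le c_u\ \ \forall u,\quad\sum_ux_{uv}\le\lambda_v\ \ \forall v,\quad x\ge0\Big\}.\tag{1}$$

**A convex relaxation.** A neighbor $v$ of $u$ is *large* for $u$ if $d_{uv}>c_u/2$, and *small* otherwise. Let $\mathcal S_u$ be the set of small neighbors. List the large neighbors as $v_1,v_2,\dots$ in order of non-increasing demand, and put

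$$\bar c_{uj}=c_u-d_{uv_j},\qquad\theta_{uj}=\sum_{i\le j}x_{uv_i}.$$

For $v\in\mathcal S_u$, a new variable $z_{uvj}$ represents the expected number of type-$v$ requests placed on $u$ together with one of $v_1,\dots,v_j$. Let CP be the value of (1) after adding, for all $u$ and $j$,

$$\theta_{uj}\le1,\qquad0\le z_{uvj}\le x_{uv}\quad(v\in\mathcal S_u),\tag{2a}$$

$$\sum_{v\in\mathcal S_u}d_{uv}z_{uvj}\le\bar c_{uj}\theta_{uj},\qquad\sum_{v\in\mathcal S_u:\ 2d_{uv}>\bar c_{uj}}z_{uvj}\le\theta_{uj},\tag{2b}$$

$$\sum_{v\in\mathcal S_u}\frac1{\lambda_v}\Big(\big[x_{uv}-z_{uvj}-(1-\theta_{uj})\lambda_v\big]^+\Big)^2\le\theta_{uj}(1-\theta_{uj}).\tag{2c}$$

The program is convex and has $O(|U||V|^2)$ variables. Constraint (2c) says that a frequent type cannot be concentrated on the sample paths where the large requests are absent.

**Proposition 1.** $\mathbb E[\mathrm{OFF}]\le\mathrm{CP}$.

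Fix an optimal solution $(x,z)$. Put $y_{uv}=x_{uv}/\lambda_v$ and $q_{uv}=1-y_{uv}$. The algorithm ignores edges with $x_{uv}=0$.

## 4. A Randomized Algorithm

We first let each type $v$ arrive as a Poisson process of rate $\lambda_v$ on $[0,1]$, and return to $T$ rounds in Theorem 1. Define

$$\Lambda=2.2,\qquad\gamma=\frac{1-e^{-\Lambda}}\Lambda=0.40418\ldots,\qquad m=\frac{1-\gamma}\Lambda=0.27082\ldots,\qquad\beta=\frac\gamma m=1.49239\ldots$$

### 4.1. Acceptance Rules for One Resource

Fix a resource and omit its index. Give type $v$ the *size* $a_v=2d_v/c$, so that the capacity is 2 and small types have size at most 1. Put

$$M=\sum_{v\text{ large}}x_v,\qquad b=\sum_{v\text{ large}}(a_v-1)x_v,\qquad Z=\sum_{v\in\mathcal S}a_vx_v.$$

Then $0\le b\le M\le1$ and $M+b+Z\le2$.

The resource receives independent Poisson streams of *first offers*, at rates $x_v$, and *second offers*, at rates $s_vx_v$. A *rule* specifies probabilities $r_v,\varphi_v$ and rates $0\le s_v\le\min\{q_v,3/4\}$. Large types have $r_v=1$ and $s_v=0$, and we require $\sum_vr_vx_v\le\Lambda$. The resource has three modes.

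- **Waiting.** This is the initial mode. A first offer of type $v$ is accepted with probability $r_v$, which *opens* the resource. The resource also opens spontaneously, while still empty, at rate $\Lambda-\sum_vr_vx_v$.
- **Light.** This mode follows a spontaneous opening or an opening by a small request. A small first offer becomes a *candidate* with probability $\varphi_v$. Every second offer is a candidate.
- **Heavy.** This mode follows an opening by a large request. A small first offer becomes a candidate with probability $\psi_v$. The rule draws the vector $\psi$ once, from a distribution that depends on the opening type.

Candidates are accepted whenever they fit. All other offers are refused.

The opening time is exponential with rate $\Lambda$, so the expected waiting time within $[0,1]$ is $\gamma$. Let $\eta_vx_v$ be the expected number of accepted first offers of type $v$. The waiting mode contributes $\gamma r_v$ to $\eta_v$. In particular, $\eta_v=\gamma$ for large types.

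To describe the other modes, let $A$ be a random variable with density $(1-e^{-\Lambda(1-\tau)})/(1-\gamma)$ on $[0,1]$, and define

$$F_1(\mu)=\mathbb E\big[e^{-\mu A}\big],\qquad F_2(\mu)=\mathbb E\big[e^{-\mu A}(1+\mu A)\big].$$

Let $F(B;\mu)$ interpolate linearly between the values $0,F_1(\mu),F_2(\mu)$ at $B=0,1,2$. The *load* of a mode is the expected total size of its candidates per unit time.

**Lemma 1.** *Consider a kind of opening that occurs at rate $\nu$ in the waiting mode. Suppose that, in some unit of size, the subsequent candidates have size at most 1 and load at most $\mu$. Suppose also that the capacity left at the opening exceeds the size of type $v$ by $B\in[0,2]$. Then the expected time spent after such an opening with room for $v$ is at least $\nu mF(B;\mu)$.*

**Lemma 2.** *Suppose the light mode has load at most $\mu$. Put $h=\sum_{v\in\mathcal S}a_vr_vx_v$ and $k=\Lambda-M-h$. The expected time spent in the light mode with room for size $a\le1$ is at least $mH(a)$, where*

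$$H(a)=(1-a)\big(kF_2(\mu)+hF_1(\mu)\big)+a\,kF_1(\mu).\tag{3}$$

### 4.2. Sharing Unused Requests

We now run one rule at each resource. First offers are thinned by $\xi_{uv}=\min\{1,\gamma/\eta_{uv}\}$, with $\xi_{uv}=1$ if $\eta_{uv}=0$. Let $P_{uv}(t)$ be $\xi_{uv}$ times the probability that $u$, in its state just before time $t$, accepts a first offer of type $v$. Quotients by $q_{uv}=0$ are read as zero.

**Algorithm 1.** When a request of type $v$ arrives:

1. Draw $u_1$ and $u_2$ independently. Each equals $u$ with probability $y_{uv}$, and is null with the remaining probability.
2. If $u_1$ is not null, make a first offer to $u_1$ with probability $\xi_{u_1v}$.
3. If the request is still unmatched and $u_2$ is neither null nor $u_1$, make a second offer to $u_2$ with probability $s_{u_2v}/q_{u_2v}$.

In addition, send each resource $u$ fictitious first and second offers of type $v$ at the respective rates

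$$(1-\xi_{uv})x_{uv}\qquad\text{and}\qquad\frac{s_{uv}x_{uv}}{q_{uv}}\sum_{u'\ne u}y_{u'v}P_{u'v}(t).$$

A resource treats fictitious offers like genuine ones and sets aside capacity for those it accepts. The genuine matches are therefore always feasible. The fictitious offers make the states of different resources independent.

Call a rule *adequate* if, for some upper bound $\mu$ on its light load, every small type satisfies

$$\frac{\eta_v}m+s_v\big[H(a_v)-0.474(\Lambda-M)\big]^+\ge\beta.\tag{4}$$

**Lemma 3.** *Under Poisson arrivals, if every rule is adequate, Algorithm 1 matches each edge $(u,v)$ at least $\gamma x_{uv}$ times in expectation.*

### 4.3. Choosing the Rules

The choice depends on $b$, which measures how often and how tightly large requests fill the resource.

**4.3.1. First offers suffice when $b$ is small.** In this case a small request opens the resource with probability equal to its size. Requests that are harder to fit later thus receive more of their service in the waiting mode.

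**Proposition 2.** *If $b\le0.6$, there is an adequate rule with $r_v=a_v$, $\psi_v=\varphi_v$ and $s_v=0$ for all small types.*

**4.3.2. The covariance constraint helps when $b$ is large.** Now suppose $b>0.6$, so that $0.6<M\le1$ and $Z\le1.4-M$. Put

$$\delta=\tfrac34\big(M-\tfrac12\big)\le\tfrac38.$$

The light mode may leave a tiny type short of (4) by as much as $\delta$. Second offers will recover $\min\{q_v/2,\delta\}$. The next lemma shows that the heavy mode recovers the rest, apart from deficits whose sum is bounded.

**Lemma 4.** *If $b>0.6$, one can choose the distributions of $\psi$, and numbers $\Delta_v\ge0$ with $\sum_{v\in\mathcal S}\Delta_v\le71/60$, so that the heavy mode contributes at least $m(\delta-q_v/2-\Delta_v/x_v)$ to $\eta_v$ for every small type $v$.*

We cover these deficits by raising the opening probabilities.

**Proposition 3.** *If $b>0.6$, the heavy mode of Lemma 4 and the following parameters for small types form an adequate rule:*

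$$r_v=a_v+\frac{(1-3a_v)^+}\beta\min\Big\{\delta,\frac{\Delta_v}{x_v}\Big\},\qquad\varphi_v=\min\{1,2(1-a_v)\},$$

$$s_v=\mathbf 1\{a_v<1/3\}\,(1-2a_v)\min\{q_v,1.9\delta\}.$$

To handle exactly $T$ rounds, draw a Poisson process of rate $T$ on $[0,1]$ and attach the $i$th request to its $i$th point. Requests left without a point are rejected.

**Theorem 1.** *For every instance with $T$ i.i.d. arrivals from a known distribution, Algorithm 1 with the rules of Propositions 2 and 3 satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\Big(\gamma-\frac{0.7}{\sqrt T}\Big)\mathrm{CP}.$$

*Its competitive ratio is therefore at least $0.404-0.7/\sqrt T$.*

The program is solved only once. The other offline quantities are one-dimensional roots and integrals, and the expectations $\eta_{uv}$, each of which involves a single resource. Theorem 1 treats all of these as exact.

### 4.4. Quality of the Guarantee

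The following instance is the familiar conflict between one large request and many tiny ones. We include it for comparison and claim no novelty for it.

**Instance 1.** *Fix $\epsilon\in(0,1]$ and put $w=(1-e^{-\epsilon})/\epsilon$. There is one resource, of capacity $T^2$, and two types.*

- *The first has probability $\epsilon/T$, demand $T^2$ and reward $1/\epsilon$.*
- *The second has probability $1-\epsilon/T$, demand 1 and reward $w/T$.*

**Theorem 2 (Upper Bounds).** *On Instance 1, as $T\to\infty$, every online algorithm has competitive ratio at most $1/(1+e^{-\epsilon})+o(1)$. For $\epsilon=1$, every online algorithm also satisfies*

$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{LP}}\le\frac{e-1}{2e-1}+o(1).$$

Letting $\epsilon\to0$ gives the upper bound $1/2$. The second statement shows that Theorem 1 cannot be obtained by comparison with LP (1), however often that LP is re-solved.

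## 5. Conclusions

For unrestricted demands and known i.i.d. arrivals, the optimal asymptotic competitive ratio lies between $0.404$ and $1/2$. It is strictly larger than the best ratio attainable against the deterministic LP. Two questions remain open: whether $1/2$ is attainable, and whether the term $0.7/\sqrt T$ can be removed.

## Appendix. Estimates and Proofs

## A. Numerical Estimates

Direct integration gives

$$\mathbb E[A]=\frac{1-2m}{2\Lambda m}<0.385,\qquad\mathbb E[A^2]=\frac{1-6m\,\mathbb E[A]}{3\Lambda m}<0.21.$$

For $0<\mu\le2$, writing $J=(e^{-\mu}-e^{-\Lambda})/(\Lambda-\mu)$, it also gives

$$F_1(\mu)=\frac{\gamma-J}{m\mu},\qquad F_2(\mu)=2F_1(\mu)-\frac{e^{-\mu}-J}{m(\Lambda-\mu)}.$$

Define

$$\Phi_b(\mu)=(0.2+b+\mu)F_2+(2-2b)F_1-\frac{2.2-b}\beta\,\mu F_1F_2-\beta.$$

Table 1 evaluates these closed forms to within $10^{-4}$.

| $\mu$ | $F_1$ | $F_2$ | $\Phi_0$ | $\Phi_{0.6}$ |
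|---|---|---|---|---|
| 0 | 1 | 1 | .7076 | .1076 |
| 0.2 | .9271 | .9961 | .4880 | .0474 |
| 0.4 | .8616 | .9858 | .3214 | .0156 |
| 0.6 | .8026 | .9705 | .2003 | .0073 |
| 0.8 | .7494 | .9516 | .1170 | .0180 |
| 1.0 | .7014 | .9300 | .0648 | .0434 |
| 1.2 | .6578 | .9065 | .0375 | .0797 |
| 1.4 | .6183 | .8819 | .0299 | .1240 |
| 1.6 | .5824 | .8566 | .0376 | .1736 |
| 2.0 | .5197 | .8055 | | |

**Table 1.** Values used in Lemma 5.

**Lemma 5.**

1. *On $[0,1]$ we have $F_2\ge1-0.071\mu$, $\ F_1\ge0.929-0.229\mu$ and $F_1\ge1/(1+\mu/2)$.*
2. *On $[0,2]$ we have $F_2\ge1-0.1\mu$ and $F_1\ge0.7-0.1\mu$.*
3. *For $0\le b\le0.6$ and $0\le\mu\le1.6$ we have $\Phi_b(\mu)\ge0$.*

*Proof.* We use the following interpolation bound. If a function has second derivative at most $C\ge0$ on an interval of length $\ell$, then it is at least its smaller endpoint value minus $C\ell^2/8$.

Put $f=\mu F_2$ and $Y=\mu A$. Then

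$$F_2''=\mathbb E[A^2e^{-Y}(Y-1)],\qquad f'=\mathbb E[e^{-Y}(1+Y-Y^2)],\qquad f''=\mathbb E[AYe^{-Y}(Y-3)].$$

Hence, on $[0,2]$,

$$F_2''\le0.03,\quad f'\le1,\quad-0.43\le f''\le0,\quad0\le-F_1'\le0.385,\quad0\le F_1''\le0.21.$$

The tangent to the convex function $F_1$ at $\mu_0$ is $F_2(\mu_0)-\mu\,(F_2(\mu_0)-F_1(\mu_0))/\mu_0$.

*Part 1.* The function $F_2$ is concave on $[0,1]$, so its chord gives the first bound. The tangent to $F_1$ at 1 gives the second. For the third, Jensen's inequality gives $F_1\ge e^{-0.385\mu}$, and $e^{0.385\mu}\le1+\mu/2$ on $[0,1]$.

*Part 2.* The tangent at 2 gives the bound on $F_1$. For $\mu\le0.4$ we have $F_2\ge1-\mu^2\mathbb E[A^2]/2\ge1-0.1\mu$. The function $f-\mu+0.1\mu^2$ has second derivative at most $0.2$, and it exceeds $0.01$ at $0.4,0.8,\dots,2$. The interpolation loss is at most $0.004$, so it is positive on $[0.4,2]$.

*Part 3.* Since $\Phi_b$ is affine in $b$, it suffices to treat $b=0$ and $b=0.6$. With $\kappa=(2.2-b)/\beta>1$,

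$$\begin{aligned}\Phi_b''&=(0.2+b)F_2''+(1-\kappa F_1)f''+(2-2b-\kappa f)F_1''-2\kappa f'F_1'\\&\le0.03(0.2+b)+0.43(\kappa-1)+0.21(2-2b)+0.77\kappa.\end{aligned}$$

Thus $\Phi_0''\le2$ and $\Phi_{0.6}''\le1.1$. On a grid of spacing $0.2$ the interpolation losses are at most $0.01$ and $0.0055$. Each is smaller than every value in the corresponding column of Table 1. □

## B. Proofs

### B.1. Proofs of Section 3

**Proof of Proposition 1.** Let $N_v$ count the arrivals of type $v$, and let $X_{uv}$ count those assigned to $u$ by an offline optimum. Then $x_{uv}=\mathbb E[X_{uv}]$ is feasible for (1) and has value $\mathbb E[\mathrm{OFF}]$.

Fix $u$ and $j$, and let $I$ indicate that $u$ holds one of $v_1,\dots,v_j$. A resource holds at most one large request, so $\mathbb E[I]=\theta_{uj}$. Set $z_{uvj}=\mathbb E[X_{uv}I]$, which satisfies (2a). When $I=1$, the small requests on $u$ use at most $\bar c_{uj}$ capacity, and at most one of them has demand above $\bar c_{uj}/2$. This proves (2b).

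For (2c), let $C_v=\operatorname{Cov}(N_v,1-I)$. Since $X_{uv}\le N_v$,

$$x_{uv}-z_{uvj}\le\mathbb E[N_v(1-I)]=(1-\theta_{uj})\lambda_v+C_v.$$

It therefore suffices to bound $Q=\sum_vC_v^2/\lambda_v$. The variable $W=\sum_vC_vN_v/\lambda_v$ is a sum of $T$ i.i.d. terms, so

$$\operatorname{Var}(W)\le T\sum_vp_v(C_v/\lambda_v)^2=Q.$$

Also $\operatorname{Cov}(W,1-I)=Q$. The Cauchy–Schwarz inequality gives $Q^2\le Q\,\theta_{uj}(1-\theta_{uj})$, as required. □

### B.2. Proofs of Section 4

**Proof of Lemma 1.** If $\mu=0$ there is always room, and the expected time is $\nu m$. Suppose $\mu>0$. Let $L_\tau$ be the total size of all candidates, accepted or not, within time $\tau$ of the opening. Add independent unit jumps to $L$ so that its load is exactly $\mu$. There is room for $v$ whenever $L_\tau\le B$.

The process $\min\{L_\tau,B\}$ grows at expected rate at most $\mu\,\mathbb P(L_\tau\le B)$. Hence

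$$\mu\int_0^t\mathbb P(L_\tau\le B)\,d\tau\ge\mathbb E\min\{L_t,B\}.$$

Replace each jump of size $a$ by an independent Bernoulli variable with mean $a$. This produces a Poisson process $\Pi$ of rate $\mu$ whose conditional mean is $L$. By Jensen's inequality,

$$\mathbb E\min\{L_t,B\}\ge\mathbb E\min\{\Pi_t,B\}.$$

The right side is concave in $B$ and linear between integers. For integer $B$ it equals $\mu\int_0^t\mathbb P(\Pi_\tau<B)\,d\tau$.

An opening of the given kind with time $t$ remaining has density $\nu e^{-\Lambda(1-t)}$. The expected time with room is therefore at least

$$\frac\nu\mu\int_0^1e^{-\Lambda(1-t)}\,\mathbb E\min\{\Pi_t,B\}\,dt.$$

Exchanging the integrals shows that this equals $\nu mF_B(\mu)$ for $B=1,2$. It thus equals $\nu mF(B;\mu)$ on $[0,2]$. The argument also shows that $F$ is concave in $B$. □

**Proof of Lemma 2.** Consider a light opening by a request of size $a_0$, with $a_0=0$ for a spontaneous opening. Replace $a_0$ and $a$ by independent Bernoulli variables with these means. Concavity gives

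$$F(2-a_0-a;\mu)\ge(1-a_0)(1-a)F_2+\big(a_0(1-a)+(1-a_0)a\big)F_1.$$

Weighted by the rates of the light openings, the values $a_0$ sum to $h$ and the values $1-a_0$ sum to $k$. Now apply Lemma 1 and sum. □

**Proof of Lemma 3.** *Independence.* Given the current states, genuine second offers of type $v$ reach $u$ at rate

$$s_{uv}x_{uv}\Big(1-\frac1{q_{uv}}\sum_{u'\ne u}y_{u'v}P_{u'v}(t)\Big).\tag{5}$$

Including fictitious offers, the two offer rates are exactly $x_{uv}$ and $s_{uv}x_{uv}$, whatever the other states are. A refused offer changes no state, so each event changes at most one resource.

The joint process is thus a Markov jump process with bounded rates, and its generator is the sum of the single-resource generators. Consequently the resources evolve independently, each as in Section 4.1. Genuine first offers yield $\xi_{uv}\eta_{uv}x_{uv}=\min\{\gamma,\eta_{uv}\}x_{uv}$ matches in expectation.

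*Use of a type by another resource.* Put $\alpha(t)=\mathbb E[P_{u'v}(t)]$ and $n(t)=1-e^{-\Lambda t}$. Then $\int_0^1\alpha\le\gamma$.

Let $g(\tau)$ be the probability that $u'$ accepts a first offer of type $v$ made $\tau$ time units after its opening. Free capacity only decreases, so $g$ is non-increasing. Given that $u'$ is open at time $t$, the time $A_t$ since its opening has density proportional to $e^{\Lambda\tau}$ on $[0,t]$. Thus $A_t$ increases stochastically with $t$, and

$$\frac{\alpha(t)}{n(t)}=\xi_{u'v}\Big(\frac{r_{u'v}e^{-\Lambda t}}{n(t)}+\mathbb E[g(A_t)]\Big)$$

is non-increasing. Since $n$ is increasing, Chebyshev's integral inequality for the measure $n(t)\,dt$ gives

$$\int_0^1\alpha n\le\frac{\int_0^1\alpha\ \int_0^1n^2}{\int_0^1n}\le\frac\gamma{1-\gamma}\Big(1-2\gamma+\frac{1-e^{-2\Lambda}}{2\Lambda}\Big)\le0.474(1-\gamma).\tag{6}$$

*Second offers.* Let $o(t)$ be the probability that $u$ is light and has room for $v$ at time $t$. Then $o(t)\le n(t)(\Lambda-M)/\Lambda$, and $\int_0^1o\ge mH(a_v)$ by Lemma 2. The weights $y_{u'v}/q_{uv}$ in (5) sum to at most 1. By independence and (6), the expected number of accepted genuine second offers is at least

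$$s_{uv}x_{uv}\,m\big(H(a_v)-0.474(\Lambda-M)\big).$$

This expected number is also non-negative. If $\eta_{uv}\ge\gamma$, first offers already give the claim. Otherwise it follows from (4). □

**Proof of Proposition 2.** With $r_v=a_v$, requests open the resource at rate $M+Z\le\Lambda$. Here $h=\sum_{\mathcal S}a_v^2x_v$. Put $g=Z-h\in[0,2]$ and $t=g/k$. The capacity constraint gives $k\ge0.2+b+g$, so

$$t\le\frac{10}{11},\qquad k\ge\frac{0.2+b}{1-t}.$$

Since $1.6F_2(1.6)>10\beta/11$, we can choose $\mu\in[0,1.6]$ with $\mu F_2(\mu)=\beta t$. Evaluate $F_1,F_2$ and $H$ at this $\mu$, and set

$$\widehat H(a)=H(a)+F_1\,(M-b-Ma)^+,\qquad\varphi_v=\psi_v=\frac{\beta(1-a_v)}{\widehat H(a_v)}.$$

*These are probabilities.* Write $M-b-Ma=(1-a)(M-b)-ab$. Since $k\ge b$ and $h+M-b=2.2-b-k$,

$$\begin{aligned}\widehat H(a)&\ge(1-a)\big[(2.2-b)F_1+k(F_2-F_1)\big]\\&\ge(1-a)\Big[(2.2-b)F_1+\frac{0.2+b}{1-t}(F_2-F_1)\Big]=(1-a)\Big[\beta+\frac{\Phi_b(\mu)}{1-t}\Big].\end{aligned}$$

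Lemma 5(3) now gives $\varphi_v\le1$.

*The load is at most $\mu$.* We may assume $Z>0$. The function $H$ is affine, positive and non-increasing, so $(1-a)/H(a)$ is concave on $[0,1]$. Apply Jensen's inequality with weights $a_vx_v/Z$, under which the mean size is $\bar a=h/Z$. This gives

$$\sum_{v\in\mathcal S}a_v\varphi_vx_v\le\frac{\beta Z(1-\bar a)}{H(\bar a)}=\frac{\beta g}{H(\bar a)}.$$

Since $(1-\bar a)h=\bar ag$,

$$H(\bar a)=kF_2+\bar ak\big(tF_1-(F_2-F_1)\big).$$

By Chebyshev's inequality, $F_2-F_1=\mu\mathbb E[Ae^{-\mu A}]\le0.385\mu F_1$. Also $t=\mu F_2/\beta\ge\mu/2$. Hence $H(\bar a)\ge kF_2$, and the load is at most $\beta t/F_2=\mu$ in both open modes.

*Adequacy.* By Lemma 1, the expected heavy time with room for size $a$ is at least

$$mF_1\sum_{v\text{ large}}x_v(2-a_v-a)^+\ge mF_1(M-b-Ma)^+.$$

Adding Lemma 2 gives $\eta_v\ge\gamma a_v+m\varphi_v\widehat H(a_v)=\gamma$. □

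**Proof of Lemma 4.** Put $\theta_0=0$ and $z_{v0}=0$. When $v_j$ opens the resource, draw $\theta$ uniformly from $(\theta_{j-1},\theta_j]$. Openings with this mark in $d\theta$ then occur at rate $d\theta$ on $(0,M]$.

On $(\theta_{j-1},\theta_j]$, let $z_v(\theta)$ interpolate linearly between $z_{v,j-1}$ and $z_{vj}$. Define

$$\sigma_v(\theta)=\frac{2d_v}{\bar c_j},\qquad\varepsilon_v(\theta)=\big[\lambda_v(\theta-q_v)-z_v(\theta)\big]^+.$$

The numbers $\bar c_j$ are non-decreasing, and $x_v-(1-\theta)\lambda_v=\lambda_v(\theta-q_v)$. By convexity, constraints (2a)–(2c) imply

$$z_v\le x_v,\qquad\sum_v\sigma_vz_v\le2\theta,\qquad\sum_{v:\,\sigma_v>1}z_v\le\theta,\qquad\sum_v\frac{\varepsilon_v^2}{\lambda_v}\le\theta(1-\theta).\tag{7}$$

If $\bar c_j=0$, then every $z_v(\theta)$ vanishes. In that case we take $\sigma_v=\infty$ and read products with $z_v$ as zero.

Set $\psi_v=z_v(\theta)/x_v$ if $\sigma_v\le1$, and $\psi_v=0$ otherwise. In the sizes $\sigma_v$, the free capacity is 2 and the load is at most $2\theta$. Put $\omega(\theta)=1-\theta/5$. For $\sigma_v\le1$, Lemma 5(2) gives $F(2-\sigma_v;2\theta)\ge\omega-0.3\sigma_v$. By Lemma 1, the expected number of heavy acceptances of type $v$ is at least

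$$m\int_0^Mz_v\,\mathbf 1\{\sigma_v\le1\}\,(\omega-0.3\sigma_v)\,d\theta.\tag{8}$$

*The deficits.* Define

$$\Delta_v=\int_0^M\Big(\omega z_v\mathbf 1\{\sigma_v>1\}+0.3\,\sigma_vz_v\mathbf 1\{\sigma_v\le1\}+\frac{4\omega\varepsilon_v^2}{\lambda_v}\Big)d\theta.$$

Let $\zeta=\sum_{\sigma_v>1}z_v\le\theta$. By (7), the first two terms of the integrand sum over $v$ to at most $\omega\zeta+0.3(2\theta-\zeta)\le(\omega+0.3)\theta$. Hence

$$\sum_v\Delta_v\le\int_0^1\big((\omega+0.3)\theta+4\omega\theta(1-\theta)\big)\,d\theta=\frac7{12}+\frac35=\frac{71}{60}.$$

*The contribution to $\eta_v$.* We have $\varepsilon_v\le\lambda_v/16+4\varepsilon_v^2/\lambda_v$ and $z_v\ge0$. Therefore

$$z_v+4\varepsilon_v^2/\lambda_v\ge\lambda_v\big(\theta-q_v-\tfrac1{16}\big)^+.$$

So (8) is at least $m(\lambda_vI(M,q_v)-\Delta_v)$, where

$$I(M,q)=\int_0^M\omega(\theta)\big(\theta-q-\tfrac1{16}\big)^+d\theta.$$

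Since $x_v=(1-q_v)\lambda_v$, it remains to prove

$$I(M,q)\ge(1-q)(\delta-q/2)\qquad(0\le q\le1).\tag{9}$$

This is immediate for $q\ge2\delta$. In $q$, the left side is continuously differentiable with second derivative at most 1 almost everywhere, and the right side has second derivative 1. Their difference is concave, so only $q=0$ needs checking.

For $0.6\le M\le1$,

$$\frac d{dM}\big(I(M,0)-\delta\big)=\omega(M)\big(M-\tfrac1{16}\big)-\tfrac34\le0.$$

At $M=1$ we have $I(1,0)=\frac12\big(\frac{15}{16}\big)^2\cdot\frac{69}{80}>0.379>\frac38$. This proves (9). □

**Proof of Proposition 3.** The stated $r_v$ and $\varphi_v$ are probabilities, and $s_v\le\min\{q_v,3/4\}$. Since $71/60<0.8\beta$,

$$\sum_vr_vx_v\le M+Z+\frac1\beta\sum_v\Delta_v\le1.4+0.8=\Lambda.$$

So the parameters define a rule.

*Step 1: the load and the opening sizes.* Let $\mu=\sum_{\mathcal S}a_v(\varphi_v+s_v)x_v$ be the light load. Then

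$$\mu\le(1+1.9\delta)(1.4-M)=(1.425M+0.2875)(1.4-M)\le0.92.$$

If $a_v\ge1/3$, then $\varphi_v+s_v+2r_v\le2$. If $a_v<1/3$, this sum is at most

$$1+1.9\delta(1-2a_v)+2a_v+1.35\delta(1-3a_v).$$

The last expression is affine in $a_v$. It equals $1+3.25\delta\le2(1.22M-0.1)$ at $0$ and is below 2 at $1/3$. Multiplying by $a_vx_v/2$ and summing gives

$$h+\frac\mu2\le(1.4-M)\max\{1,\,1.22M-0.1\}\le1.325-0.875M.\tag{10}$$

For the last inequality, the first branch uses $M\ge0.6$. The second reduces to $1.22M^2-2.683M+1.465\ge0$. This quadratic decreases on $[0,1]$ and equals $0.002$ at 1.

*Step 2: the light mode.* Put $k_0=0.875-0.125M\in[0.75,0.8]$. By (10), $k\ge k_0+\mu/2$. Lemma 5(1) then gives

$$H(1)=kF_1\ge\frac{k_0+\mu/2}{1+\mu/2}\ge k_0.$$

The two linear bounds of Lemma 5(1), together with (10) and $\beta\le1.4924$, give

$$\begin{aligned}H(0)-(\beta-\delta)\ge{}&0.3326-0.25M-0.071(2.2-M)\mu\\&-\big(1.325-0.875M-\tfrac\mu2\big)(0.071+0.158\mu).\end{aligned}$$

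The right side is affine in $M$, so we check the two endpoints.

- At $M=0.6$ it equals $0.1258-0.2045\mu+0.079\mu^2$. This decreases on $[0,0.92]$ and exceeds $0.004$ at $0.92$.
- At $M=1$ it equals $0.05065-0.1208\mu+0.079\mu^2$, which has negative discriminant.

Both are positive. Since $H$ is affine,

$$H(a)\ge(1-a)(\beta-\delta)+ak_0\ge\tfrac34\qquad(0\le a\le1).\tag{11}$$

*Step 3: adequacy.* Fix a small type and write $a=a_v$. If $a\ge1/2$, then (11) gives

$$\eta_v/m\ge\beta a+2(1-a)H(a)\ge\beta.$$

If $a<1/2$, then $\varphi_v=1$. Since $k_0\ge2\delta$, (11) gives

$$\beta a+H(a)\ge\beta-(1-3a)\delta.\tag{12}$$

This settles the case $a\ge1/3$.

Finally let $a<1/3$. For $0.6\le M\le1$,

$$\beta-\delta-0.474(\Lambda-M)\ge0.53,\qquad k_0-0.474(\Lambda-M)\ge0.$$

By (11), the second-offer term in (4) is therefore at least

$$0.53(1-a)(1-2a)\min\{q_v,1.9\delta\}\ge(1-3a)\min\{q_v/2,\delta\}.$$

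Add this to (12), along with the raised opening probability and the heavy contribution from Lemma 4. The left side of (4) is then at least

$$\beta+(1-3a)\Big(-\delta+\min\Big\{\frac{q_v}2,\delta\Big\}+\min\Big\{\frac{\Delta_v}{x_v},\delta\Big\}+\Big[\delta-\frac{q_v}2-\frac{\Delta_v}{x_v}\Big]^+\Big)\ge\beta.\qquad\square$$

**Proof of Theorem 1.** Let $N$ be the number of points of the simulated Poisson process. For the analysis, give each point beyond the $T$th an independent type drawn from $(p_v)$. The result is exactly the Poisson model. By Propositions 2 and 3 and Lemma 3, it matches edge $(u,v)$ at least $\gamma x_{uv}$ times in expectation.

The actual algorithm makes the same matches at the first $\min\{N,T\}$ points. Each decision uses only the current and earlier requests, so the algorithm is online.

Given $N$, each later point has type $v$ and is offered to $u$ with probability at most $p_vy_{uv}(1+s_{uv})\le1.75\,x_{uv}/T$. By Stirling's inequality,

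$$\mathbb E[(N-T)^+]=T\,\mathbb P(N=T)\le\sqrt{T/(2\pi)}.$$

The expected number of lost matches on $(u,v)$ is thus at most $1.75\,x_{uv}/\sqrt{2\pi T}\le0.7\,x_{uv}/\sqrt T$. Multiply by $w_{uv}$, sum over the edges, and apply Proposition 1. □

**Proof of Theorem 2.** Let $V_n$ be the optimal online reward with $n$ rounds left and the resource empty. Accepting a tiny request excludes every large one, so

$$V_n\le\frac\epsilon T\max\Big\{\frac1\epsilon,V_{n-1}\Big\}+\Big(1-\frac\epsilon T\Big)\max\Big\{V_{n-1},\frac{wn}T\Big\}.$$

Put $g_n=(1-(1-\epsilon/T)^n)/\epsilon\le1/\epsilon$, so that $g_n=1/T+(1-\epsilon/T)g_{n-1}$. By concavity,

$$g_n\ge\frac{1-e^{-\epsilon n/T}}\epsilon\ge\frac{wn}T\qquad(n\le T).$$

Induction now gives $V_n\le g_n+w/T$. Hence $V_T\le w+o(1)$.

The offline optimum can take a large request if one arrives, and all the tiny requests otherwise. Therefore

$$\mathbb E[\mathrm{OFF}]\ge g_T+(1-\epsilon/T)^Tw=w(1+e^{-\epsilon})+o(1),$$

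which proves the first statement.

For $\epsilon=1$, the values $1-1/T$ for the large type and $T-1$ for the tiny type are feasible in (1). So $\mathrm{LP}\ge(1-1/T)(1+w)$. The second statement follows because $w/(1+w)=(e-1)/(2e-1)$. □
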